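\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\refstepcounter{remark}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcounter{example}
\newenvironment{ex*}[1]{\refstepcounter{example}\smallbreak\noindent
  {\bf Example \theexample. #1}}{\hfill$\Box$\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\uu}{\underline{u}}
\newcommand{\ou}{\overline{u}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A Nonlinear Kalman-Yakubovich-Popov Lemma\\
for a Class of Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
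\begin{document}
\maketitle

\begin{abstract}
The Kalman-Yakubovich-Popov lemma for positive linear systems reduces a
quadratic performance condition to a static test and certifies it with a
diagonal storage function. This paper extends the lemma to nonlinear dynamics
and non-quadratic supply rates. The system is assumed to be monotone with
Hurwitz Jacobian, and the Hessian of its Hamiltonian is assumed to have a sign
pattern that reduces to the known one in the linear-quadratic case. On a compact
invariant box, without any controllability assumption, dissipativity is then
equivalent to an inequality at the equilibria, to existence of a convex storage
function with one term per state, and to a distributed test along a single
curve. The storage function is constructed explicitly. There is a discrete time
version, and a version for unbounded domains in which every state lies strictly
between two equilibria. For affine dynamics, the class of supply rates cannot be
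enlarged if it is to remain closed under addition of the quadratic ones already
known.
\end{abstract}

\section{Introduction}
A storage function for a system with $n$ states is a function of $n$ variables.
For a nonlinear network it is usually hard to find one, and restricting the
search to sums of local terms is in general conservative. Positive linear systems
are an exception. Let $A$ be Metzler and Hurwitz, let $B\ge0$, and let $Q$ have
nonnegative entries apart from the diagonal entries that belong to the inputs.
Under a stabilizability assumption, Rantzer \cite[Theorem~14]{Rantzer12} proved
that the frequency inequality of the Kalman-Yakubovich-Popov (KYP) lemma then
needs to be checked only at frequency zero, that the storage function can be
taken diagonal, and that a certificate can be found by linear programming. The
same paper asks how its scalable methods can be carried over to monotone
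nonlinear systems.

We answer this question for the KYP lemma, for systems $\dot x=f(x,u)$ that are
monotone and have Hurwitz Jacobian. The quadratic form is replaced by a function
$q(x,u)$, and the sign condition on $Q$ by a sign condition on the Hessian of the
Hamiltonian $q+p^Tf$. Under these assumptions, on a compact invariant box, the
following holds:
\begin{enumerate}
\item Dissipativity is decided by the equilibria alone, and nothing is lost by
  requiring a storage function of the form $\sum_iV_i(x_i)$ with convex terms.
  The inequalities are non-strict and no controllability is needed.
\item The vector that serves as certificate in the linear case becomes a curve.
  Each node performs scalar tests along this curve with data from its
  neighbors, and the storage function can be read off from it.
\item If the distribution of each input is prescribed, the worst average
  performance is approached by inputs that rise slowly and together.
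\end{enumerate}
The assumptions cover flow networks with saturating links and polynomial
production networks. They do not cover all monotone systems, and we show that
the conclusion is false in that generality.

Diagonal storage functions for the gain of positive systems are due to Tanaka
and Langbort \cite{Tanaka11}, and linear ones were used by Briat \cite{Briat13}.
KYP lemmas followed in \cite{Najson13,Rantzer12,Rantzer16}. More recent versions
treat other cones \cite{Lu24,Vladu26}, still with linear dynamics and with
linear or quadratic supply rates. For monotone systems \cite{Angeli03},
separable Lyapunov functions and contraction metrics are studied in
\cite{Dirr15,Coogan19,Manchester17}, and sufficient conditions for differential
dissipativity with linear supply are given in \cite{Kawano22}. For general
nonlinear systems, optimality of steady state operation is known to imply
dissipativity under controllability conditions \cite{Muller15}, but that result
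neither tells when steady states are optimal nor gives a structured storage
function. The Hessian of the Hamiltonian gives a local test for such optimality
in periodic control \cite{Bittanti73}.

Several ideas are borrowed. Bounding a supermodular function by integrating its
partial derivatives along a monotone curve is classical in optimal transport and
submodular optimization \cite{Carlier03,Bach19}, and is dual to the
rearrangement inequality of Lorentz \cite{Lorentz53}. The lattice structure of
maximizers is due to Topkis \cite{Topkis78}. Monotone curves are also used to
build Lyapunov functions in small gain theory \cite{DRW10}. That slow input
variations are the worst ones is a known theme in queueing theory
\cite{Rolski86,Meester93}. The step taken here is to place states, inputs and
costates on one monotone curve, and to prove that such a certificate exists
whenever the static inequality holds.

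Section~\ref{sec:notation} fixes notation. The main theorem is stated and
illustrated in section~\ref{sec:KYP} and proved in section~\ref{sec:paths}.
Section~\ref{sec:ext} treats unbounded domains and discrete time, and recovers
the linear-quadratic result. Worst case inputs are the topic of
section~\ref{sec:worst}, while section~\ref{sec:sharp} examines how far the sign
condition is necessary.

\section{Notation}
\label{sec:notation}
Inequalities between vectors or matrices are entrywise, except that $\prec$ and
$\preceq$ refer to definiteness. The entrywise minimum and maximum are written
$\wedge$ and $\vee$, the unit vectors are $e_i$, and ${\bf 1}=\sum_ie_i$. A square
matrix is \emph{Metzler} if it has no negative entry off the diagonal,
\emph{Hurwitz} if its spectrum is in the open left half plane, and \emph{Schur}
if its spectrum is in the open unit disc. Subscripts $x$ and $u$ denote
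derivatives, with gradients written as columns.

A \emph{box} is a product of intervals, and $[a,b]=\{x:a\le x\le b\}$. A
\emph{chain} is a totally ordered subset of $\realR^d$, and a \emph{sublattice}
is a subset closed under $\wedge$ and $\vee$. A \emph{path} will always mean a
Lipschitz map from $[0,1]$ to $\realR^d$ \emph{with nondecreasing components}.
Its derivative, which exists almost everywhere, is marked by a prime.

The following standard facts will be used.
\begin{description}
\item[(F1)] A Metzler matrix $A$ is Hurwitz if and only if $-A^{-1}$ exists and
  is nonnegative. In that case all principal minors of $-A$ are positive
  \cite[Theorem~6.2.3]{Berman94}.
\item[(F2)] A differentiable map on a compact box is injective if all principal
  minors of its Jacobian are positive everywhere \cite{Gale65}.
\item[(F3)] A continuous $g:[a,b]\to\realR^d$ has a zero if, for every $i$, one
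  has $g_i\ge0$ where $x_i=a_i$ and $g_i\le0$ where $x_i=b_i$ (the
  Poincar\'e-Miranda theorem).
\item[(F4)] A $C^2$ function $\phi$ with Metzler Hessian on a box is
  \emph{supermodular}, that is
  $\phi(u\wedge v)+\phi(u\vee v)\ge\phi(u)+\phi(v)$ \cite{Topkis78}.
\end{description}

\section{The KYP Lemma for Monotone Systems}
\label{sec:KYP}
Let $X\subset\realR^n$ and $U\subset\realR^m$ be boxes with nonempty interior,
and put $Z=X\times U$. Consider
\begin{align}
  \dot x=f(x,u)
\label{eqn:sys}
\end{align}
together with a scalar function $q(x,u)$, where $f$ and $q$ are $C^2$ near $Z$.
In the terminology of \cite{Willems72}, the supply rate is $-q$. A
\emph{solution} is a pair $(x,u)$ with values in a compact subset of $Z$, with
$u$ measurable and $x$ absolutely continuous, that satisfies (\ref{eqn:sys})
almost everywhere. The first assumption concerns monotonicity and stability.
\begin{description}
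\item[(A1)] Throughout $Z$, the matrix $f_x$ is Metzler and Hurwitz, and
  $f_u\ge0$.
\end{description}
Define the Hamiltonian and the static costate by
\begin{align*}
  H(x,u,p)&=q(x,u)+p^Tf(x,u),&\lambda(x,u)&=-f_x^{-T}q_x.
\end{align*}
Thus $H_x=0$ when $p=\lambda(x,u)$. The second assumption is the sign condition.
\begin{description}
\item[(A2)] There is a box $\Pi\supset\lambda(Z)$ such that the Hessian of $H$
  with respect to $(x,u)$ is Metzler on $Z\times\Pi$. Its first $n$ diagonal
  entries are nonnegative when $p=\lambda(x,u)$.
\end{description}
In the main theorem, $X=[\ux,\ox]$ and $U=[\uu,\ou]$ are compact. The third
assumption makes $X$ invariant.
\begin{description}
\item[(A3)] $f(\ux,\uu)\ge0\ge f(\ox,\ou)$.
\end{description}

Call a path $\zeta=(\hat x,\hat u,\hat p)$ in $Z\times\Pi$ \emph{complete} if
$(\hat x,\hat u)$ runs from $(\ux,\uu)$ to $(\ox,\ou)$. With such a path we
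associate $2n+m$ scalar functions on $[0,1]$, namely
\begin{align*}
  \alpha_i(s)&=\int_0^sH_{x_i}(\zeta)\,\hat x_i'\,d\tau,&
  \beta_j(s)&=\int_0^sH_{u_j}(\zeta)\,\hat u_j'\,d\tau,\\
  \gamma_i(s)&=\int_0^sf_i(\hat x,\hat u)\,\hat p_i'\,d\tau.
\end{align*}

\begin{thm}
Let $X$ and $U$ be compact boxes and assume (A1)--(A3). Then the four conditions
below are equivalent.
\begin{description}
\item[(\theprp.1)] $\int_0^Tq(x,u)\,dt\le0$ for every $T>0$ and every solution
  with $x(T)=x(0)$.
\item[(\theprp.2)] $q(x,u)\le0$ for all $(x,u)\in Z$ with $f(x,u)=0$.
\item[(\theprp.3)] There are nondecreasing real functions $P_1,\ldots,P_n$ of
  one variable such that, for all $(x,u)\in Z$,
  \begin{align}
    q(x,u)+\sum_iP_i(x_i)f_i(x,u)\le0.
  \label{eqn:diss}
  \end{align}
\item[(\theprp.4)] There is a complete path $\zeta$ with
  \begin{align*}
    H(\zeta(0))+\sum_i(\max\alpha_i+\max\gamma_i)+\sum_j\max\beta_j\le0.
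  \end{align*}
\end{description}
Moreover, given a path as in (\theprp.4), condition (\theprp.3) is satisfied by
\begin{align}
  P_i(x_i)=\hat p_i(s_i),\qquad s_i=\min\{s:\hat x_i(s)=x_i\}.
\label{eqn:P}
\end{align}
\label{thm:main}
\end{thm}

\begin{rmk}
For $f=Ax+Bu$ and $q=z^TQz$, where $z=(x,u)$ and $Q=Q^T$, assumptions (A1) and
(A2) are exactly the conditions on $A$, $B$ and $Q$ quoted in the introduction.
The four conditions correspond, in order, to those of
\cite[Theorem~14]{Rantzer12}. The frequency inequality has become an inequality
for periodic solutions. The diagonal matrix $P\succeq0$ has become a list of
nondecreasing functions, whose primitives $V_i$ give the convex storage function
$\sum_iV_i(x_i)$. See also Remark~\ref{rmk:LQ}.
\end{rmk}

\begin{rmk}
Say that a function of $(x,u)$ is of \emph{positive type} if its Hessian can have
negative entries only in the last $m$ diagonal positions. If $f$ is affine, (A2)
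says that $q$ is of positive type. If $q,f_1,\ldots,f_n$ are all of positive type
and $q_x\ge0$, then $\lambda\ge0$ by (F1), so (A2) holds with $\Pi=\realR^n_+$.
Neither convexity nor concavity of $q$ is required.
\end{rmk}

\begin{rmk}
Inequality (\ref{eqn:diss}) must hold on a set of dimension $n+m$, whereas
(\ref{thm:main}.4) involves only functions of one variable. Each of
$\alpha_i,\beta_j,\gamma_i$ depends only on the variables that are coupled to its
index through $f$ or $q$. Hence, once (A1)--(A3) are known, a given path can be
checked by $2n+m$ local computations and one summation.
\end{rmk}

\begin{rmk}
It was noted in \cite{Rantzer12} that the quadratic lemma fails for the
uncontrollable system $\dot x=-x$ with $q=2xu$. On $X=U=[-1,1]$,
Theorem~\ref{thm:main} does apply, and $P_1(x)=2\sign x$ solves (\ref{eqn:diss}).
Every solution has a jump at zero, so the theorem would be false if
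differentiable storage functions were required.
\label{rmk:jump}
\end{rmk}

\begin{ex*}{Flow network with saturating links.}
Let buffer $i$ have content $x_i$ and outflow $a_i(x_i)$, where $a_i(0)=0$ and
$a_i'>0\ge a_i''$. With a Schur routing matrix $R\ge0$ and with $B\ge0$, take
\begin{align*}
  f&=(R-I)a(x)+Bu,& q&=g(x)-\sum_jh_j(u_j).
\end{align*}
The congestion measure $g$ has entrywise nonnegative gradient and Hessian, and
the $h_j$ are arbitrary $C^2$ functions. Let $U=[0,\ou]$ and $X=[0,\ox]$, where
$\ox>0$ is an equilibrium for $\ou$. Then (A3) holds, and (A1) follows from (F1).
Off the diagonal, the Hessian of $H$ agrees with that of $g$. At $p=\lambda$ we
have $[(R-I)^Tp]_i=-g_{x_i}/a_i'$, so
\begin{align*}
  H_{x_ix_i}=g_{x_ix_i}-g_{x_i}a_i''/a_i'\ge0.
\end{align*}
Thus (A2) holds with $\Pi=\realR^n$. A bound on congestion that is valid for
constant inflows is therefore valid, on average, for all inflows.

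For instance, let $a(y)=y/(1+y)$ and $\ou<1$, and consider
$\dot x_1=u-a(x_1)$, $\dot x_2=a(x_1)-a(x_2)$ with $q=x_1x_2-u^2/(1-u)^2$. The
equilibria are $x_1=x_2=u/(1-u)$, and $q$ vanishes there. Evaluating $\lambda$
along them, as in the proof below, gives $P_2(y)=y(1+y)^2$ and $P_1=2P_2$.
\end{ex*}

\begin{ex*}{Polynomial production network.}
Let $\dot x_i=-d_ix_i+\rho_i(x,u)$ and $q=\rho_0(x,u)-\sum_jh_j(u_j)$, where
$\rho_0,\ldots,\rho_n$ are polynomials with nonnegative coefficients. This
includes catalytic production terms and bilinear terms. On
$[0,\ox]\times[0,\ou]$, all $f_i$ and $q$ are of positive type, $q_x\ge0$ and
$f_x\le f_x(\ox,\ou)$. Hence (A1)--(A3) reduce to two tests at one point:
$f(\ox,\ou)\le0$, and $f_x(\ox,\ou)$ is Hurwitz.
\end{ex*}

\section{Certificates Along a Path}
\label{sec:paths}
Theorem~\ref{thm:main} will be derived from four propositions. The first is a
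version of the classical bound for supermodular functions
\cite{Carlier03,Bach19}. It allows a negative mixed derivative between two
variables, provided that they are evaluated at the same point of the path.

\begin{prp}
Let $K$ be $C^2$ near a box $D\subset\realR^d$, let $\zeta$ be a path in $D$ and
let $s_1,\ldots,s_d\in[0,1]$. Assume that $\partial_a\partial_bK\ge0$ on $D$
whenever $s_a\ne s_b$. Then
\begin{multline*}
  K(\zeta_1(s_1),\ldots,\zeta_d(s_d))\\
  \le K(\zeta(0))+\sum_a\int_0^{s_a}\partial_aK(\zeta)\,\zeta_a'\,d\tau.
\end{multline*}
\label{prp:bound}
\end{prp}

\begin{pf}
Put $\eta_a(\tau)=\zeta_a(\min\{\tau,s_a\})$. The left hand side equals
\begin{align*}
  K(\eta(1))=K(\zeta(0))+\sum_a\int_0^{s_a}\partial_aK(\eta)\,\zeta_a'\,d\tau.
\end{align*}
Let $\tau<s_a$. Then $\eta(\tau)\le\zeta(\tau)$, and the two vectors can differ
only in coordinates $b$ with $s_b<\tau<s_a$. In each such coordinate,
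$\partial_aK$ is nondecreasing. Hence
$\partial_aK(\eta(\tau))\le\partial_aK(\zeta(\tau))$, and the claim follows since
$\zeta_a'\ge0$.
\end{pf}

The next two propositions select a path for the inputs.

\begin{prp}
Let $S$ be a closed sublattice of $U=[\uu,\ou]$ whose projection on coordinate
$j$ is $[\uu_j,\ou_j]$ for every $j$. Then every chain in $S$ lies on a path in
$S$ from $\uu$ to $\ou$.
\label{prp:chain}
\end{prp}

\begin{pf}
For each $j$, some point of $S$ has $j$th entry $\uu_j$. The minimum of these $m$
points is $\uu$, so $\uu\in S$. Likewise $\ou\in S$. Extend the given chain to a
maximal chain $\Gamma$ in $S$. It contains $\uu$ and $\ou$, and it is compact,
since the closure of a chain is a chain. The map $u\mapsto{\bf 1}^Tu$ preserves
order and $\ell_1$-distance on $\Gamma$.

Suppose that its image is not an interval. Then there are distinct points
$a\le b$ in $\Gamma$ with no other point of $\Gamma$ between them. Choose $j$
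with $a_j<b_j$, and $w\in S$ with $a_j<w_j<b_j$. The point $(w\vee a)\wedge b$
belongs to $S$, lies between $a$ and $b$, and differs from both. This contradicts
maximality. So the image is an interval, and the inverse map, rescaled to
$[0,1]$, is the required path.
\end{pf}

Given a $C^2$ function $\phi$ on $U$ and a path $v$ from $\uu$ to $\ou$, write
\begin{align}
  b_j(s)=\int_0^s\partial_j\phi(v)\,v_j'\,d\tau.
\label{eqn:b}
\end{align}
The following is a form of the duality theorem for submodular minimization
\cite{Bach19}, in which one path suffices.

\begin{prp}
If $\phi\le0$ on $U=[\uu,\ou]$ and the Hessian of $\phi$ is Metzler, then $v$ can
be chosen so that $\phi(\uu)+\sum_j\max b_j\le0$.
\label{prp:static}
\end{prp}

\begin{pf}
Starting from $\phi_0=\phi$, define for $j=1,\ldots,m$
\begin{align*}
  r_j(\theta)&=-\max\{\phi_{j-1}(u):u\in U,\ u_j=\theta\},\\
  \phi_j(u)&=\phi_{j-1}(u)+r_j(u_j).
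\end{align*}
By induction, $r_j$ is continuous and nonnegative, $\phi_{j-1}\le\phi_j\le0$, and
$\phi_j$ has a zero on every slice $u_j=\theta$. These zeros are also zeros of
$\phi_m$. Hence the closed set $S=\{u:\phi_m(u)=0\}$ has the projections required
in Proposition~\ref{prp:chain}. By (F4), $\phi$ is supermodular, and therefore so
is $\phi_m$. As $\phi_m\le0$, it follows that $S$ is a sublattice. Let $v$ be a
path in $S$ from $\uu$ to $\ou$.

Fix $j$, take $s,\tau\in[0,1]$ and put $\Delta=v_j(\tau)-v_j(s)$. The inequality
$\phi_m(v(s)+\Delta e_j)\le0=\phi_m(v(s))$ gives
\begin{align*}
  r_j(v_j(\tau))-r_j(v_j(s))&\le\phi(v(s))-\phi(v(s)+\Delta e_j)\\
  &=-\partial_j\phi(v(s))\Delta+O(|\tau-s|^2).
\end{align*}
Also $b_j(\tau)-b_j(s)=\partial_j\phi(v(s))\Delta+O(|\tau-s|^2)$. Both remainders
are uniform, since $v$ and $\partial_j\phi$ are Lipschitz. Thus
$\psi=r_j\circ v_j+b_j$ satisfies $\psi(\tau)-\psi(s)\le C|\tau-s|^2$ for all $s$
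and $\tau$, so $\psi$ is constant. Consequently
\begin{align*}
  b_j(s)=r_j(\uu_j)-r_j(v_j(s))\le r_j(\uu_j).
\end{align*}
Summation gives $\phi(\uu)+\sum_j\max b_j\le\phi_m(\uu)=0$.
\end{pf}

The last proposition lifts a path of inputs to a path of states and costates.

\begin{prp}
Assume (A1)--(A3). Then every $u\in U$ has a unique equilibrium $k(u)\in X$, and
\begin{align*}
  \phi(u)=q(k(u),u)
\end{align*}
is $C^2$ with Metzler Hessian. For every path $v$ from $\uu$ to $\ou$ there is a
complete path $\zeta$ such that $\alpha_i\equiv0$ for all $i$,
\begin{align}
  H(\zeta(0))+\sum_i\max\gamma_i=\phi(\uu),
\label{eqn:lift}
\end{align}
and $\hat u=v\circ\vartheta$, $\beta_j=b_j\circ\vartheta$. Here $\vartheta(s)$ is
the point of $[0,1]$ closest to $3s-1$.
\label{prp:lift}
\end{prp}

\begin{pf}
Let $W$ be the compact set of pairs $(u,w)$ with $u\in U$ and
$f(\ox,u)\le w\le f(\ux,u)$, and take $(u,w)\in W$. Since $f_x$ is Metzler,
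$f_i(x,u)\ge w_i$ on the face $x_i=\ux_i$ of $X$, and $f_i(x,u)\le w_i$ on the
face $x_i=\ox_i$. By (F3), the equation $f(x,u)=w$ has a solution
$x=\kappa(u,w)$ in $X$. It is unique by (F1) and (F2) applied to $-f$. The graph
of $\kappa$ is compact, so $\kappa$ is continuous. By the implicit function
theorem it is locally the restriction of a $C^2$ function, with
\begin{align*}
  \kappa_u&=-f_x^{-1}f_u\ge0,&\kappa_w&=f_x^{-1}\le0.
\end{align*}
From (A3) and $f_u\ge0$ we get $f(\ox,u)\le0\le f(\ux,u)$ for all $u\in U$. Hence
$k(u)=\kappa(u,0)$ is well defined.

For any fixed $p$ we have $\phi(u)=H(k(u),u,p)$. Differentiate, and afterwards
set $p=\lambda(k(u),u)$, so that $H_x=0$. This gives
\begin{align}
  \nabla\phi&=H_u,\label{eqn:grad}\\
  \nabla^2\phi&=k_u^TH_{xx}k_u+k_u^TH_{xu}+H_{ux}k_u+H_{uu}.\nonumber
\end{align}
By (A2), the first three terms are nonnegative and the last is Metzler.

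Now put $\hat u=v\circ\vartheta$ and
\begin{align*}
  w(s)=\begin{cases}
    (1-3s)f(\ux,\uu)&0\le s\le1/3\\
    0&1/3\le s\le2/3\\
    (3s-2)f(\ox,\ou)&2/3\le s\le1.
  \end{cases}
\end{align*}
Then $(\hat u,w)$ stays in $W$, while $\hat u'\ge0$ and $w'\le0$. Therefore
$\hat x=\kappa(\hat u,w)$ is a path, and by uniqueness it runs from $\ux$ to
$\ox$. The function $\hat p=\lambda(\hat x,\hat u)$ is Lipschitz with values in
$\Pi$, and $H_x(\zeta)\equiv0$. Differentiating this identity and using (F1) and
(A2), we find
\begin{align*}
  \hat p'=-f_x^{-T}\big(H_{xx}\hat x'+H_{xu}\hat u'\big)\ge0.
\end{align*}
So $\zeta$ is a complete path with $\alpha_i\equiv0$.

Since $\gamma_i'=w_i\hat p_i'$, every $\gamma_i$ attains its maximum at $s=1/3$.
On $[0,1/3]$ the input is constant, so
$\frac{d}{ds}H(\zeta)=\sum_i\gamma_i'$ there. Together with
$H(\zeta(1/3))=\phi(\uu)$, this gives (\ref{eqn:lift}). Finally, $\hat u$ varies
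only on $[1/3,2/3]$, where $\hat x=k(\hat u)$. Hence (\ref{eqn:grad}) gives
$\beta_j=b_j\circ\vartheta$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Constant solutions show that (\ref{thm:main}.1) implies (\ref{thm:main}.2).

Suppose that (\ref{thm:main}.2) holds. Then the function $\phi$ of
Proposition~\ref{prp:lift} is nonpositive and has Metzler Hessian. Choose $v$ by
Proposition~\ref{prp:static} and lift it by Proposition~\ref{prp:lift}. The left
hand side in (\ref{thm:main}.4) becomes $\phi(\uu)+\sum_j\max b_j\le0$.

Next, let $\zeta$ be any complete path. The functions $P_i$ in (\ref{eqn:P}) are
nondecreasing. Consider the Hessian of $H$ with respect to all the variables
$(x,u,p)$. By (A1) and (A2), the only off-diagonal entries that can be negative
on $Z\times\Pi$ are $H_{x_ip_i}=\partial f_i/\partial x_i$. Given $(x,u)\in Z$,
take $s_i$ as in (\ref{eqn:P}) and take $\tau_j$ with $\hat u_j(\tau_j)=u_j$.
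Apply Proposition~\ref{prp:bound} to $H$, using the parameter $s_i$ for both
$x_i$ and $p_i$, and $\tau_j$ for $u_j$. The result is
\begin{multline}
  q(x,u)+\sum_iP_i(x_i)f_i(x,u)\\
  \le H(\zeta(0))+\sum_i\big[\alpha_i(s_i)+\gamma_i(s_i)\big]
  +\sum_j\beta_j(\tau_j).
\label{eqn:key}
\end{multline}
Thus (\ref{thm:main}.4) implies (\ref{thm:main}.3), with $P_i$ given by
(\ref{eqn:P}).

Finally, assume (\ref{thm:main}.3) and let $V_i$ be a primitive of $P_i$. Along a
solution, $x_i$ is absolutely continuous and $P_i$ is a bounded Borel function.
The change of variables formula therefore gives
\begin{align}
  \int_0^TP_i(x_i)\dot x_i\,dt=V_i(x_i(T))-V_i(x_i(0)).
\label{eqn:chain}
\end{align}
Integrating (\ref{eqn:diss}) now yields (\ref{thm:main}.1).
\end{pf*}

\section{Unbounded Domains and Discrete Time}
\label{sec:ext}
The example in Remark~\ref{rmk:jump} has no solution $P_1$ when $U=\realR$. So on
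unbounded domains, the inputs must have some influence on the states. It is
enough that they can raise and lower all the states together.

\begin{thm}
Let $X$ and $U$ be open boxes, possibly unbounded, and assume (A1) and (A2).
Suppose that every $u\in U$ has an equilibrium $k(u)\in X$, and that for every
$x\in X$ there are $u^-,u^+\in U$ with
\begin{align}
  k(u^-)<x<k(u^+).
\label{eqn:excite}
\end{align}
Then (\ref{thm:main}.1), (\ref{thm:main}.2) and (\ref{thm:main}.3) are
equivalent.
\label{thm:open}
\end{thm}

\begin{pf}
Only the step from (\ref{thm:main}.2) to (\ref{thm:main}.3) needs a new argument.
Equilibria are unique by (F2), so $k$ is differentiable with
$k_u=-f_x^{-1}f_u\ge0$. Choose boxes $U^N=[\uu^N,\ou^N]\subset U$ such that each
compact subset of $U$ lies in $U^N$ for all large $N$. By (\ref{eqn:excite}), the
boxes $X^N=[k(\uu^N),k(\ou^N)]$ exhaust $X$ in the same way. They satisfy (A3).
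For large $N$, Theorem~\ref{thm:main} gives nondecreasing functions $P_i^N$ that
solve (\ref{eqn:diss}) on $X^N\times U^N$.

Fix $u^0\in U$ and a compact box $X'\subset X$ with $x^0=k(u^0)$ in its interior.
Choose $u^\pm$ so that (\ref{eqn:excite}) holds for all $x\in X'$. Since $f_x$ is
invertible, there are $\epsilon>0$ and points $x^\pm\in X$ near $k(u^\pm)$ such
that $f(x^\pm,u^\pm)=\pm\epsilon{\bf 1}$ and $x^-<x<x^+$ for all $x\in X'$.
Adding (\ref{eqn:diss}) at these two points gives, for large $N$,
\begin{align*}
  \epsilon\sum_i\big[P_i^N(x_i^+)-P_i^N(x_i^-)\big]
  \le-q(x^+,u^+)-q(x^-,u^-).
\end{align*}
All terms in the sum are nonnegative. Hence the variation of each $P_i^N$ over
$X'$ is bounded independently of $N$. Using this in (\ref{eqn:diss}), we obtain a
constant $C$, independent of $N$, with
\begin{align*}
  \sum_iP_i^N(x_i^0)f_i(x,u^0)\le C\qquad\hbox{for }x\in X'.
\end{align*}
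The set $f(X',u^0)$ contains a neighborhood of zero, so the numbers
$P_i^N(x_i^0)$ are bounded as well. Thus the $P_i^N$ are uniformly bounded on
compact sets. By Helly's selection theorem and a diagonal argument, a subsequence
converges pointwise for every $i$. The limits are nondecreasing and satisfy
(\ref{eqn:diss}) on $Z$.
\end{pf}

\begin{rmk}
Let $f=Ax+Bu$ on $\realR^n\times\realR^m$. Then (\ref{eqn:excite}) means that
$-A^{-1}B$ has no zero row. A zero row $i$ forces $e_i^Te^{At}B\equiv0$, so this
is implied by stabilizability of $(-A,B)$, which is the assumption in
\cite{Rantzer12}. Theorem~\ref{thm:open} therefore applies to all systems
considered there, now with any $q$ of positive type.

When $q=z^TQz$, the path can be taken straight. Here $\phi(u)=u^TMu$ with $M$
symmetric and Metzler. If $M\preceq0$, the Perron vectors of its irreducible
blocks form a vector $u^\circ>0$ with $Mu^\circ\le0$. Put $x^\circ=k(u^\circ)>0$
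and $p^\circ=\lambda(x^\circ,u^\circ)\ge0$, and consider
$\zeta(s)=(2s-1)(x^\circ,u^\circ,p^\circ)$ on the box spanned by its end points.
All $\alpha_i$ and $\gamma_i$ vanish, and by (\ref{eqn:grad}) each $\beta_j$ is
maximal at $s=1/2$. So the left hand side of (\ref{thm:main}.4) equals
$H(\zeta(1/2))=0$. The functions (\ref{eqn:P}) are linear, and by homogeneity
(\ref{eqn:diss}) becomes
\begin{align*}
  Q+\begin{bmatrix}A^TP+PA&PB\\B^TP&0\end{bmatrix}\preceq0,\qquad
  P=\tfrac12\diag(p_i^\circ/x_i^\circ).
\end{align*}
This is the non-strict matrix inequality of \cite[Theorem~14]{Rantzer12}.
\label{rmk:LQ}
\end{rmk}

The same path also serves in discrete time, which gives a nonlinear counterpart
of \cite[Theorem~15]{Rantzer12}.

\begin{thm}
Let $X$ and $U$ be compact boxes, and consider $x(t+1)=F(x(t),u(t))$. Assume that
$F_x\ge0$ on $Z$ and that $f=F-x$ and $q$ satisfy (A1)--(A3). Then $F(Z)\subset X$,
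and the conditions below are equivalent.
\begin{description}
\item[(\theprp.1)] $\sum_{t=0}^{T-1}q(x(t),u(t))\le0$ for every trajectory in $Z$
  with $x(T)=x(0)$.
\item[(\theprp.2)] $q(x,u)\le0$ for all $(x,u)\in Z$ with $F(x,u)=x$.
\item[(\theprp.3)] There are convex functions $V_i$ such that, on $Z$,
  \begin{align*}
    q(x,u)+\sum_i\big[V_i(F_i(x,u))-V_i(x_i)\big]\le0.
  \end{align*}
\item[(\theprp.4)] Condition (\ref{thm:main}.4) holds.
\end{description}
\label{thm:discrete}
\end{thm}

\begin{pf}
The map $F$ is nondecreasing, so (A3) gives $F(Z)\subset X$. The implications
(\ref{thm:discrete}.3) $\Rightarrow$ (\ref{thm:discrete}.1) $\Rightarrow$
(\ref{thm:discrete}.2) are immediate, and Theorem~\ref{thm:main} gives
(\ref{thm:discrete}.2) $\Rightarrow$ (\ref{thm:discrete}.4).

Assume (\ref{thm:discrete}.4). Let $V_i$ be the primitive of (\ref{eqn:P}) that
vanishes at $\ux_i$. It is convex. Since $P_i(\hat x_i(s))=\hat p_i(s)$ wherever
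$\hat x_i'(s)>0$, we have $V_i(\hat x_i(s))=\int_0^s\hat p_i\hat x_i'\,d\tau$.
Given $(x,u)\in Z$, put $y=F(x,u)$ and choose parameters with
$\hat x_i(s_i)=x_i$, $\hat u_j(\tau_j)=u_j$ and $\hat x_i(\sigma_i)=y_i$.

The function $K=H+p^Tx=q+p^TF$ has Metzler Hessian in all the variables
$(x,u,p)$. Proposition~\ref{prp:bound} can therefore be applied with the
parameter $\sigma_i$ for $p_i$. It gives
\begin{align*}
  &q(x,u)+\sum_i\hat p_i(\sigma_i)y_i\\
  &\quad\le H(\zeta(0))+\hat p(0)^T\ux+\sum_j\beta_j(\tau_j)\\
  &\qquad+\sum_i\Big[\alpha_i(s_i)+V_i(x_i)+\gamma_i(\sigma_i)
   +\int_0^{\sigma_i}\hat x_i\hat p_i'\,d\tau\Big].
\end{align*}
Integration by parts shows that the last integral equals
$\hat p_i(\sigma_i)y_i-\hat p_i(0)\ux_i-V_i(y_i)$. After cancellation,
(\ref{thm:discrete}.3) follows from (\ref{thm:main}.4).
\end{pf}

\section{Worst Case Inputs}
\label{sec:worst}
Inequality (\ref{eqn:key}) carries information also when $q$ is positive at some
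equilibria. For an input on $[0,T]$, let $u_j^*$ be the nondecreasing function on
$[0,1]$ that has the same distribution as $s\mapsto u_j(sT)$. Each input channel
is thus sorted separately.

\begin{thm}
Let $X$ and $U$ be compact boxes and assume (A1)--(A3). Every solution of
(\ref{eqn:sys}) with $x(T)=x(0)$ satisfies
\begin{align}
  \frac1T\int_0^Tq(x,u)\,dt\le\int_0^1q\big(k(u^*(s)),u^*(s)\big)\,ds.
\label{eqn:rearr}
\end{align}
The right hand side is the supremum of the left hand side over all $T$ and all
such solutions with the same $u^*$.
\label{thm:rearr}
\end{thm}

\begin{pf}
The range of $u^*$ is a chain. By Proposition~\ref{prp:chain} with $S=U$, it lies
on a path $v$ from $\uu$ to $\ou$. By (\ref{eqn:b}), the increments of $b_j$ are
bounded by a constant times those of $v_j$. Hence $b_j=h_j\circ v_j$ for a
Lipschitz function $h_j$. Lifting $v$ by Proposition~\ref{prp:lift} and using
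(\ref{eqn:key}) gives
\begin{align*}
  q(x,u)+\sum_iP_i(x_i)f_i(x,u)\le\phi(\uu)+\sum_jh_j(u_j)
\end{align*}
on $Z$. Take the average along the solution. The terms with $P_i$ vanish by
(\ref{eqn:chain}). The average of the right hand side is unchanged when $u$ is
replaced by $u^*$. On the path $v$, the right hand side equals $\phi$, so
(\ref{eqn:rearr}) follows.

Now use the input $u^*(t/T)$. Since $X$ is invariant, Brouwer's theorem gives a
solution with $x(T)=x(0)$. By (A1), solutions preserve the order of initial
states and inputs \cite{Angeli03}. For a constant input $u$, the solutions that
start at $\ux$ and at $\ox$ are monotone in time, so both converge to the unique
equilibrium $k(u)$. Let $0<\delta<s$. Comparison on the time interval
$[(s-\delta)T,sT]$ shows that all limit points of $x(sT)$, as $T\to\infty$, lie
between $k(u^*(s-\delta))$ and $k(u^*(s))$. Thus $x(sT)\to k(u^*(s))$ at every
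continuity point $s>0$ of $u^*$. By bounded convergence, the left hand side of
(\ref{eqn:rearr}) tends to the right hand side.
\end{pf}

\begin{rmk}
The function $u^*$ does not depend on $q$. The same slow input is therefore
asymptotically worst for all $q$ that satisfy (A2), and it respects every
constraint on the distributions of the individual inputs. This parallels the
reduction to a static problem in the power flow example of \cite{Rantzer12}.
\end{rmk}

\section{Necessity of the Sign Condition}
\label{sec:sharp}
Monotonicity and stability are not sufficient for Theorem~\ref{thm:main}, even
when $q$ is of positive type.

\begin{ex*}{A concave link.}
Let $g$ be increasing and strictly concave, and consider
\begin{align*}
  \dot x_1&=u-x_1,&\dot x_2&=g(x_1)-x_2,&q&=x_2-g(u).
\end{align*}
Then (A1) holds, and $q=0$ at every equilibrium. However, a periodic solution
with nonconstant $x_1$ gives
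\begin{align*}
  \int_0^Tq\,dt&=\int_0^T\big[g(x_1)-g(u)\big]dt\\
  &>\int_0^Tg'(x_1)(x_1-u)\,dt=-\int_0^Tg'(x_1)\dot x_1\,dt=0.
\end{align*}
So (\ref{thm:main}.2) holds and (\ref{thm:main}.1) fails.
\end{ex*}

For affine dynamics, every one of the sign requirements is needed.

\begin{thm}
Let $q$ be $C^2$ near $(x^0,u^0)$, and suppose that its Hessian at this point has
a negative entry outside the last $m$ diagonal positions. Then there are a system
$f=A(x-x^0)+B(u-u^0)$ and compact boxes around the point that satisfy (A1) and
(A3), and a polynomial $r$ of positive type and degree at most two, such that
$q+r$ satisfies (\ref{thm:main}.2) but not (\ref{thm:main}.1).
\label{thm:sharp}
\end{thm}

\begin{rmk}
Consider any class of $C^2$ functions $q$ that is closed under addition of
quadratic polynomials of positive type. If (\ref{thm:main}.2) implies
(\ref{thm:main}.1) within this class, for all affine systems and boxes satisfying
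(A1) and (A3), then every member of the class is of positive type.
\end{rmk}

\begin{pf}
Move the point to the origin and let the affine part of $r$ cancel that of $q$.
We may then assume $q=z^TQz+o(|z|^2)$ with $Q$ symmetric. Write
$q+r=z^T\widetilde Qz+o(|z|^2)$ and
\begin{align*}
  M(\omega)=\begin{bmatrix}(i\omega I-A)^{-1}B\\I\end{bmatrix}^*\widetilde Q
  \begin{bmatrix}(i\omega I-A)^{-1}B\\I\end{bmatrix}.
\end{align*}
It suffices to arrange that $M(0)\prec0$, while $M(\omega)$ has a positive
eigenvalue for some $\omega>0$. Indeed, take $\xi>0$ with $A\xi+B{\bf 1}\le0$.
The boxes $X=[-\epsilon\xi,\epsilon\xi]$ and
$U=[-\epsilon{\bf 1},\epsilon{\bf 1}]$ satisfy (A3). For small $\epsilon$,
condition (\ref{thm:main}.2) holds, while a sinusoidal input of sufficiently small
amplitude violates (\ref{thm:main}.1).

The last $m$ diagonal entries of $\widetilde Q$ are free, and they shift the
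diagonal of $M(\omega)$ by amounts independent of $\omega$. Hence it is enough to
obtain the two properties for a principal submatrix of $M$, since the other
diagonal entries can then be made large and negative. In particular, it is enough
to have $M_{jj}(0)<M_{jj}(\omega)$ for some $j$ and $\omega$. By continuity,
$\omega=\infty$ may be used. Entries of $\widetilde Q$ not mentioned below are
those of $Q$.

First suppose that $Q_{aa}<0$ or $Q_{a,n+j}<0$ for some $a\le n$ and $j\le m$.
With $A=-I$ and $B=ge_ae_j^T$,
\begin{align*}
  M_{jj}(0)-M_{jj}(\infty)=g^2Q_{aa}+2gQ_{a,n+j}.
\end{align*}
This is negative for large $g$ in the first case, and for small $g>0$ in the
second.

Next suppose that $Q_{ab}<0$ for distinct $a,b\le n$. Take
$\dot x_a=\delta(u_1-x_a)$, $\dot x_b=(gu_1-x_b)/\delta$, and $\dot x_l=-x_l$ for
the other states. As $\delta\to0^+$,
\begin{align*}
  M_{11}(0)-M_{11}(1)\to Q_{aa}+2Q_{a,n+1}+2gQ_{ab},
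\end{align*}
which is negative for large $g$.

Finally, suppose that $Q_{n+j,n+l}=-c<0$ with $j\ne l$. Raise
$\widetilde Q_{1,n+j}=\widetilde Q_{n+j,1}$ to some value $d>0$, and take $A=-I$,
$B=(c/d)e_1e_l^T$. Then $M_{jj}$ is independent of $\omega$, while $M_{jl}(0)=0$
and $M_{jl}(\infty)=-c$. Adjust the diagonal so that $M_{ll}(0)=-1$ and
$M_{jj}=-\delta<0$. The submatrix with indices $j,l$ is negative definite at
$\omega=0$. At $\omega=\infty$ its determinant is $-\delta M_{ll}(\infty)-c^2$,
which is negative for small $\delta$.
\end{pf}

\section{Conclusions}
The KYP lemma for positive systems depends neither on linear dynamics nor on a
quadratic supply rate. For a monotone system with Hurwitz Jacobian on a compact
invariant box, the sign condition (A2) is enough to make the static test exact
and separable storage functions lossless. The certificate is a single monotone
curve, which can be verified node by node.

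The results concern analysis only, and (A2) has been shown to be sharp only for
affine dynamics. This leaves two questions:
\begin{itemize}
\item Is it enough to impose the sign condition at $p=\lambda(x,u)$, rather than
  on a box of costates?
\item Can the path be optimized together with controller parameters, to give a
  convex method for distributed nonlinear synthesis?
\end{itemize}

\end{document}
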